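# Tests for the Number of Common Latent Factors Among Several Panels of Any Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies tests for the dimension of the intersection of the column spaces of $J\ge2$ low-rank matrices observed with noise. Fortin (2023) treats two matrices with strong factors and one dimension fixed. We give a construction that applies to any fixed number of $m\times n_j$ matrices, whatever their aspect ratios, and needs no bias correction. It yields a test that is valid in finite samples under sign-symmetric errors, with no condition on factor strength or on the canonical correlations that are not being tested. Under additional conditions it also yields a statistic with the same chi-square limit for short and long panels. For factors of strength $\lambda_j$, we show that the minimax separation rate, in squared angle, is $\sqrt m\max_j(\lambda_j^2+n_j)/\lambda_j^4$. The test attains this rate under unknown heteroskedasticity once every $\lambda_j^2$ exceeds a constant multiple of $\sqrt{mn_j}$. This strength condition is necessary, up to a constant, for any test that is valid on the whole null hypothesis.

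**Keywords:** Canonical correlations, group factor models, weak factors, sample splitting, finite-sample inference, minimax testing.

**JEL codes:** C12, C23, C38.

## 1 Introduction

When several panels each follow a latent factor model, one often wants to know how many factors drive all of them. Factors are identified only up to rotation, so the question concerns the intersection of the spaces they span. It arises when asset classes are compared over the same dates, and when the loadings of one cross-section are compared across periods.

Fortin (2023) answers this question for two short panels. His Proposition 3 covers a fixed number of rows, and his Proposition 5 covers an increasing number of rows with a fixed number of columns. Each gives a weighted chi-square limit and consistency against fixed alternatives. The two results use different statistics. They rely on root-$n$ consistent estimators of factor spaces and, in Proposition 5, of error covariances. They also require the remaining canonical correlations to stay away from one. He leaves the case of three or more panels open.

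The main contribution of this paper is a theory that covers both settings, the long-panel setting and any fixed number of panels, together with a matching lower bound. There are three results.

1. We give a test that has level $\alpha$ in every finite sample under sign-symmetric errors (Proposition 1). Factors may be arbitrarily weak, and specific factors may be arbitrarily close to common ones.
2. Without symmetry, the test has asymptotic level $\alpha$. Under strength and separation conditions, a companion statistic for $k$ common factors converges to $\chi^2_{k^2}$, with no restriction on the relative size of the two panel dimensions (Proposition 2).
3. We find the smallest departure from the null that any test can detect, up to constants, and show that our test detects it (Propositions 3 and 4).

The method learns instruments for both rows and columns from one part of the data. It uses them to compress the remaining part into a matrix of fixed size. The null implies a rank restriction on this matrix however poor the instruments are, so no bias arises. The main task is to show that the compression loses nothing in rate.

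Our work is most closely related to tests in group factor models. Andreou et al. (2019) treat two panels with strong factors and $N,T\to\infty$, under $\sqrt T/N\to0$ and $N/T^{5/2}\to0$. Gonçalves, Koh and Perron (2025) develop a bootstrap version, and Choi, Lin and Shin (2023) give selection criteria for several large panels. Kim and Jung (2026) test the alignment of singular vectors across several matrices with proportional dimensions and i.i.d. Gaussian noise. For general common directions, their limit theorem concerns an oracle statistic. Brahma, Agterberg and Chen (2026) obtain a minimax rate for testing the equality of two network subspaces. Agterberg (2026) and Song, Yang and Ma (2026) study optimal estimation of a shared subspace.

Several ingredients come from earlier work. Fortin (2023, Section 4.3) uses external instruments for the loadings, and Angrist and Krueger (1995) learn instruments on a split sample. Owen and Perry (2009) hold out rows and columns together, and Bao et al. (2026) use splitting to handle heteroskedastic noise. Self-normalization under symmetry goes back to Efron (1969). Our chi-square statistic is of the Kleibergen and Paap (2006) type. Chen and Fang (2019) show that such statistics can over-reject when the rank is lower than hypothesized, which is why we offer two statistics. The lower bounds use the second-moment method (Ingster and Suslina (2003)). The order $\sqrt{mn}$ is the known detection threshold for a single matrix; see El Alaoui and Jordan (2018).

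Section 2 sets out the framework and the statistics. Section 3 studies size, and Section 4 studies power and optimality. Section 5 discusses three special cases. Section 6 concludes and states what the method costs. Proofs follow the references.

## 2 Framework

We observe $J\ge2$ matrices of sizes $m\times n_j$,

$$Y_j=\Pi_j+\Psi_j,\qquad j=1,\dots,J. \tag{1}$$

The matrix $\Pi_j$ is nonrandom with rank $r_j\ge1$. As in Fortin (2023), the ranks are taken as given. Put $R:=\sum_jr_j$, $\Psi:=[\Psi_1:\dots:\Psi_J]$ and $k_0:=\dim\bigcap_j\operatorname{col}(\Pi_j)$. For $1\le k\le\min_jr_j$ we test

$$H_0(k):k_0\ge k\qquad\text{against}\qquad H_1(k):k_0<k.$$

Let $U_j$ be an orthonormal basis of $\operatorname{col}(\Pi_j)$. Let $C:=(I_J-J^{-1}\mathbf 1\mathbf 1')\otimes I$ be the projection that centers across panels, where the last identity has whichever order fits.

**Definition 1** *Let $H:=C\operatorname{diag}(U_1,\dots,U_J)$. The separations $\Delta_1\le\dots\le\Delta_R$ are the eigenvalues of $H'H$.*

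We have $Hx=0$ exactly when $U_1x_1=\dots=U_Jx_J$. Hence $\dim\ker H=k_0$, and $H_0(k)$ holds if and only if $\Delta_k=0$. Also $H'H=I_R-J^{-1}[U_1:\dots:U_J]'[U_1:\dots:U_J]$. So $1-\Delta_k$ is the $k$th largest eigenvalue of the average projector $J^{-1}\sum_jU_jU_j'$, as in generalized canonical correlation analysis (Kettenring (1971)). For $J=2$, the canonical correlation $\rho_k$ of Fortin (2023) satisfies $1-\rho_k=4\Delta_k(1-\Delta_k)\in[2\Delta_k,4\Delta_k]$.

Partition the rows into *blocks* $B_1,\dots,B_L$, where $L\ge2$, and let $S_l$ be the complement of $B_l$. Partition the columns of each panel into *folds* $0,1,2$. Fold 0 is not used, and may be empty, when $m>n_j$. We require $|B_l|\ge\max_jr_j$, $(J-1)|S_l|\ge R$, and at least $r_j$ columns in each fold that is used. We write $Y_j[B,a]$ for the submatrix with rows in $B$ and columns in fold $a$. A dot stands for all rows or all columns.

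Split $l$ uses the rows $B=B_l$ for learning and the rows $S=S_l$ for testing.

**Definition 2** *The instruments and the compressed matrix for split $l$ are as follows.*

*(i) If $m>n_j$, then $Z_{j,1}$ and $Z_{j,2}$ hold the $r_j$ leading left and right singular vectors of $Y_j[B,1]'Y_j[B,2]$. If $m\le n_j$, let $Q_j$ hold the $r_j$ leading left singular vectors of $Y_j[B,0]Y_j[S,0]'$. Then $Z_{j,a}$ is an orthonormal basis of $\operatorname{col}(Y_j[B,a]'Q_j)$, for $a=1,2$.*

*(ii) Put $\hat G_a:=C\operatorname{diag}(Y_1[S,a]Z_{1,a},\dots,Y_J[S,a]Z_{J,a})$. The matrix $A=[A_1':\dots:A_J']'$ is an orthonormal basis of $\operatorname{col}(\hat G_1)$, with blocks $A_j$ of size $|S|\times R$.*

*(iii) The $R\times R$ compressed matrix is*

$$\hat M:=A'\hat G_2=\big[A_1'Y_1[S,2]Z_{1,2}:\dots:A_J'Y_J[S,2]Z_{J,2}\big]. \tag{2}$$

Ties are broken, and deficient bases are completed, by a fixed measurable rule. We complete $A$ inside $\operatorname{col}(C)$, so that $CA=A$ and $\sum_jA_j=0$. The matrices $Y_j[S,2]$ together form the *test block*. The instruments $A$ and $Z_{j,a}$ do not use it.

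Divide the test block into *clusters* $g$. These are either groups of columns, possibly from several panels, or groups of rows taken across all panels. Typically a cluster is a cross-sectional unit. Let $\hat M_g$ be (2) with the entries of the test block outside $g$ set to zero. Put $X_g:=\hat M_g$ for row clusters and $X_g:=\hat M_g'$ for column clusters. Finally put $X:=\sum_gX_g$ and $D:=\sum_gX_g'X_g$.

**Definition 3** *(i) The statistic $\mathcal S_l(k)$ is the average of the $k$ smallest eigenvalues of $(D^+)^{1/2}X'X(D^+)^{1/2}$.*

*(ii) Let $\hat P$ and $\hat N$ hold the left and right singular vectors of $X$ for its $k$ smallest singular values. With $s_g:=vec(\hat P'X_g\hat N)$,*

$$\mathcal W_l(k):=\Big(\sum_gs_g\Big)'\Big(\sum_gs_gs_g'\Big)^+\Big(\sum_gs_g\Big).$$

Our main test rejects $H_0(k)$ when

$$\max_{l\le L}\mathcal S_l(k)>2\log(2L/\alpha). \tag{3}$$

Split $l$ sees only departures from the null on the rows $S_l$. Let $H_l:=C\operatorname{diag}(U_1[S_l],\dots,U_J[S_l])$, and let $\Delta_{k,l}$ be the $k$th smallest eigenvalue of $H_l'H_l$. A bounded number of splits always suffices.

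**Lemma 1** *If $L>R$, then $\max_l\Delta_{k,l}\ge(1-R/L)\Delta_k$.*

We write $\sigma_s(\cdot)$ for the $s$th largest singular value and a superscript $+$ for the pseudoinverse. The spectral norm is $\|\cdot\|$, and the Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Limits are taken along arbitrary sequences of models in which $J$, $L$, $k$ and the ranks are fixed.

## 3 Size of the tests

### 3.1 Finite samples

**Assumption 1** *For each split, the law of $\Psi$ is unchanged when the errors in any one cluster of the test block are multiplied by $-1$.*

This holds for independent symmetric errors with arbitrary distributions. It also allows dependence within clusters and common stochastic volatility. No moments are needed.

**Proposition 1** *Let Assumption 1 hold. Under $H_0(k)$, for all $m,n_1,\dots,n_J$ and all $x>0$,*

$$\Pr(\mathcal S_l(k)>x)\le2e^{-x/2}.$$

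*Hence test (3) has level at most $\alpha$.*

The statistic $\mathcal S_l(k)$ is nondecreasing in $k$. So the largest $k$ that is not rejected, or zero if all are rejected, is an upper confidence bound for $k_0$ with coverage at least $1-\alpha$.

### 3.2 Large samples

A *cell* collects the errors in one row block and one fold, across all panels.

**Assumption 2** *(i) The cells are independent and have mean zero.*

*(ii) $\operatorname{Var}(vec\,\Psi)\le I$.*

*(iii) If $W$ is a submatrix of $\Psi_j$ or $\Psi_j'$ with $s$ columns, and $P$ is nonrandom with $q$ rows and $\|P\|\le1$, then $\mathbb E\|PW\|\le\sqrt q+\sqrt s$.*

The statistics are invariant to a common rescaling of the data, so the unit constants are a normalization. Independent standard normal errors satisfy the assumption as stated. After rescaling, (ii) and (iii) hold whenever $vec\,\Psi$ is a sub-Gaussian vector, by the usual net argument. This permits unknown serial and cross-sectional correlation within cells. They also hold for independent mean-zero entries with bounded $(4+\delta)$th moments. For such entries, (iii) up to a constant is Theorem 1.1 of Vershynin (2011).

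**Assumption 3** *$\sigma_{r_j}(\Pi_j[B_l,a])\ge\lambda_j>0$ for every panel $j$, every block $l$ and every fold $a$ that is used.*

Strong factors correspond to $\lambda_j^2\asymp mn_j$. The tests do not use the $\lambda_j$. Define

$$\theta:=\min_j\frac{\lambda_j^2}{\sqrt{mn_j}},\qquad \mu^2:=\min_j\frac{\lambda_j^4}{\lambda_j^2+n_j},\qquad \Delta^*:=\frac{\sqrt m}{\mu^2},\qquad t_{k,l}:=\frac{\mu^4\Delta_{k,l}^2}{\mu^2\Delta_{k,l}+m}.$$

If $\Delta_{k,l}=u\Delta^*$, then

$$u^2/(1+u)\le t_{k,l}\le u^2. \tag{4}$$

We also need to measure how much of the signal a single cluster carries. Let $V_{j,a}$ be an orthonormal basis of the row space of $\Pi_j[\cdot,a]$.

- For column clusters, put $\ell_j:=\max_g\|V_{j,2}[g]\|^2$, $\eta:=\max_j\ell_j(1+n_j/\lambda_j^2)$ and $\kappa:=0$.
- For row clusters, put $\eta:=0$ and $\kappa:=\max_{j,g}\|\Pi_j[g,\cdot]\|^2$.

In both cases let $\omega_{k,l}:=\eta+(1+\kappa)/t_{k,l}$.

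**Assumption 4** *For some constants $v_0,v_1>0$ and all nonrandom $F$, we have $\mathbb E\langle F,\Psi\rangle^2\ge v_0\|F\|_F^2$ and $\mathbb E\langle F,\Psi\rangle^4\le v_1\|F\|_F^4$. Moreover, one of the following holds.*

*(a) Clusters are single columns, and the columns of $\Psi$ are independent. In every panel the size of fold 2 diverges and $\ell_j\to0$. If $m>n_j$ for some $j$, then Assumption 3 holds with $\theta\to\infty$.*

*(b) Clusters are single rows, and the rows of $\Psi$ are independent. For every $l$, we have $|S_l|\to\infty$ and $\kappa=o(|S_l|)$.*

**Proposition 2** *Let Assumptions 2 and 4 hold.*

*(i) Under $H_0(k)$, $\limsup\Pr(\mathcal S_l(k)>x)\le2e^{-x/2}$ for every $x>0$. Hence test (3) has asymptotic level at most $\alpha$.*

*(ii) Suppose further that $k_0=k$, that Assumption 3 holds with $\theta\to\infty$, and that $\omega_{k+1,l}\to0$. If $J\ge3$, suppose also that $\max_j\|\Pi_j\|=O(\mu)$. Then*

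$$\mathcal W_l(k)\Rightarrow\chi^2_{k^2}.$$

When $\eta\to0$ and $\kappa$ is bounded, the condition $\omega_{k+1,l}\to0$ says only that $\Delta_{k+1,l}/\Delta^*\to\infty$. The next canonical correlation may therefore tend to one. The extra condition for $J\ge3$ holds for strong factors and panels of comparable size.

## 4 Power and optimality

The first result is a lower bound on both statistics in finite samples. It puts no upper bound on the strength of any factor.

**Proposition 3** *For each $\varepsilon\in(0,1)$ there is a constant $K$, depending only on $R$ and $\varepsilon$, with the following property. If Assumptions 2 and 3 hold, $\theta\ge K$ and $t_{k,l}\ge K$, then*

$$\Pr\Big(\min\{\mathcal S_l(k),\mathcal W_l(k)\}\ge\frac1{K\omega_{k,l}}\Big)\ge1-\varepsilon.$$

We now show that $\Delta^*$ is the minimax separation rate. Take $L=R+1$, $m\ge RL$ and $n_j\ge3r_j$. Let the block sizes differ by at most one, and likewise the three fold sizes in each panel. Fix $b\ge108R^2L$. Let $\mathcal P$ be the set of $(\Pi_1,\dots,\Pi_J)$ of ranks $r_j$ that satisfy Assumption 3 and in which every squared entry of $\Pi_j$ is at most $b\lambda_j^2/(mn_j)$.

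**Proposition 4** *Fix $\alpha,\varepsilon\in(0,1)$.*

*(i) There is $n_0=n_0(R,b,\alpha,\varepsilon)$, and for each $b'>0$ there is $K_1=K_1(R,b,b',\alpha,\varepsilon)$, such that the following holds. Let Assumption 2 hold and $\theta\ge K_1$. Suppose that either clusters are single columns and $\min_jn_j\ge n_0$, or clusters are single rows and $\max_j\lambda_j^2\le b'm$. Then test (3) has power at least $1-\varepsilon$ at every point of $\mathcal P$ with*

$$\Delta_k\ge K_1\Delta^*=K_1\sqrt m\,\max_j\frac{\lambda_j^2+n_j}{\lambda_j^4}.$$

*For the next two parts, let the errors be independent standard normal. There are $c_1,c_2>0$, depending only on $R$ and $\varepsilon$, such that:*

*(ii) If $\theta\ge c_1$, every test with level $\alpha$ on the null points of $\mathcal P$ has power at most $\alpha+\varepsilon$ at some point of $\mathcal P$ with $\Delta_k\ge c_2\Delta^*$.*

*(iii) If $\theta<c_1$, every test with level $\alpha$ on all of $H_0(k)$ has power at most $\alpha+\varepsilon$ at some point of $\mathcal P$ with $\Delta_k=1/J$.*

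If the ratios $n_i/n_j$ are bounded and $\lambda_j^2=O(mn_j)$, then one of the two options in (i) always applies. Part (ii) covers tests that know the error law and the $\lambda_j$, so not knowing them costs only a constant factor. Part (iii) concerns tests that remain valid when factors are arbitrarily weak under the null, as test (3) does.

For comparison, the minimax squared error for estimating a single column space is of order $\min\{1,m/\mu^2\}$ (Cai and Zhang (2018)). When $m$ is large, the test detects angles much smaller than this estimation error.

## 5 Discussion of three special cases

### 5.1 Short panels over the same dates

Let $m=T$ be fixed and $n_j\asymp n$, and use column clusters with $\ell_j=O(1/n)$. For strong factors, $\Delta^*\asymp1/n$. This is the scale of the statistic in Proposition 3 of Fortin (2023), and Proposition 4 shows that it cannot be improved.

For weaker factors with $\lambda_j^2\asymp n^\gamma$ and $1/2<\gamma\le1$, the rate is $\Delta^*\asymp n^{1-2\gamma}$. By Proposition 2(i), the asymptotic level of test (3) requires neither a lower bound on strength nor spherical errors.

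### 5.2 One cross-section over several periods

Let $m=n$, let $n_j=T_j$ be fixed, and use row clusters. If the entries of the $\Pi_j$ are bounded, so is $\kappa$. With $\lambda_j^2\asymp n^\gamma$ and $1/2<\gamma\le1$, the rate is $\Delta^*\asymp n^{1/2-\gamma}$.

The case $J=2$, $\gamma=1$ is the setting of Proposition 5 of Fortin (2023). No estimator of the centering matrices $\mathbb E[\Psi_i'\Psi_j]/n$ is needed here. The fixed gap in his Assumption 8 is not needed for test (3). For the chi-square limit it is relaxed to $\sqrt n\,\Delta_{k+1,l}\to\infty$.

### 5.3 Long panels

Let $m=T$ and $n_j\asymp N\to\infty$, with strong factors, column clusters and $\ell_j\to0$. Then $\theta\asymp\sqrt{NT}$ and $\Delta^*\asymp1/(N\sqrt T)$, which is the scale of the statistic of Andreou et al. (2019). Proposition 2 applies however slowly or quickly $T$ grows relative to $N$.

## 6 Concluding remarks

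Instruments learned on both sides of the data reduce the problem to a rank test of fixed size. This gives finite-sample validity, a pivotal limit and the optimal separation rate, for several panels and for weak factors.

The method has costs. Our assumptions are not nested with the high-level assumptions of Fortin (2023) or Andreou et al. (2019), because the large-sample and power results need independence across cells. Splitting also needs more dates than principal components under spherical errors. In Section 5.1, the worst-case power guarantee uses $R+1$ blocks, each of which must reveal every factor. Test (3) is conservative, and optimality holds up to constants that depend on $R$ and have not been optimized. Sharp constants and a growing number of panels remain open.

## Proof of Lemma 1

Write $\Gamma:=H'H=\sum_l\Gamma_l$, where $\Gamma_l$ is the Gram matrix of $C\operatorname{diag}(U_1[B_l],\dots,U_J[B_l])$. Then $\sum_lTr(\Gamma^+\Gamma_l)=\operatorname{rank}\Gamma\le R$, so $Tr(\Gamma^+\Gamma_l)\le R/L$ for some $l$. Since $\operatorname{col}(\Gamma_l)\subset\operatorname{col}(\Gamma)$, this gives $\Gamma_l\le(R/L)\Gamma$. Hence $H_l'H_l=\Gamma-\Gamma_l\ge(1-R/L)\Gamma$. ∎

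## Proof of Proposition 1

The following notation is also used in the next two proofs. Fix a split, and let $\mathcal F$ be the $\sigma$-field generated by the errors outside the test block. The instruments are $\mathcal F$-measurable. Write $X_g=\bar X_g+E_g$ and $X=\bar X+E$, where a bar means that $\Pi_j$ replaces $Y_j$ in the test block. Define $\bar M$ in the same way.

We first show that under $H_0(k)$ there is an $\mathcal F$-measurable subspace $\mathcal N\subset\mathbb R^R$ of dimension $k$ with

$$\bar X_gx=0\quad\text{for all }x\in\mathcal N\text{ and all }g. \tag{5}$$

The matrix $\Pi^\circ:=C\operatorname{diag}(\Pi_1[S,2],\dots,\Pi_J[S,2])$ has rank at most $\operatorname{rank}H_l\le R-k$.

For column clusters, take $\mathcal N$ inside the left null space of $A'\Pi^\circ$, a matrix with $R$ rows. Then $x'A_j'\Pi_j[S,2]=0$ for each $j$, which gives (5).

For row clusters, take $\mathcal N$ inside the kernel of $\Pi^\circ\operatorname{diag}(Z_{1,2},\dots,Z_{J,2})$, a matrix with $R$ columns. Then $\Pi_j[S,2]Z_{j,2}x_j$ is the same vector $f$ for all $j$. Hence $\bar X_gx=\sum_jA_j[g]'f[g]=0$, because $\sum_jA_j=0$.

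The next lemma is a special case of a result of Pinelis (1994). We include the short proof.

**Lemma 2** *For fixed Euclidean vectors $v_g$ and independent uniform signs $\epsilon_g$, $\Pr\big(\|\sum\epsilon_gv_g\|^2>x\sum\|v_g\|^2\big)\le2e^{-x/2}$.*

*Proof.* The function $u\mapsto\cosh(s\sqrt u)$ is convex. So, for given $\|y\|$ and $\|v\|$, the average of $\cosh(s\|y\pm v\|)$ is largest when $y$ and $v$ are parallel. It then equals $\cosh(s\|y\|)\cosh(s\|v\|)$. By induction, $\mathbb E\cosh(s\|\sum\epsilon_gv_g\|)\le\exp(s^2\sum\|v_g\|^2/2)$. Apply Markov's inequality and optimize over $s$. ∎

By (5), $x'Dx=\sum_g\|E_gx\|^2$ on $\mathcal N$. Let $\mathcal N_0:=\mathcal N\cap\ker D$. Let $N$ be a basis of the orthogonal complement of $\mathcal N_0$ in $\mathcal N$, normalized so that $N'DN=I$. We can choose $N$ to depend only on $\mathcal F$ and $\sum_gE_g'E_g$, so it is unaffected by sign changes of clusters.

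The columns of $D^{1/2}N$, together with an orthonormal basis of $\mathcal N_0$, are $k$ orthonormal vectors. Also $\ker D\subset\ker X$, so $X(D^+)^{1/2}D^{1/2}=X$. Ky Fan's minimum principle therefore gives

$$k\,\mathcal S_l(k)\le\|XN\|_F^2=\Big\|\sum_gE_gN\Big\|_F^2,\qquad\sum_g\|E_gN\|_F^2\le k. \tag{6}$$

By Assumption 1, the family $(E_gN)_g$ has the same law as $(\epsilon_gE_gN)_g$, where the signs are independent of $\Psi$. Apply Lemma 2 conditionally on $\Psi$. A union bound over $l$ gives the level of (3). ∎

## Proof of Proposition 2

By Assumption 2(i), the errors in the test block are independent of $\mathcal F$. By Assumption 2(ii), $\mathbb E\|P'\Psi_jQ\|_F^2\le\|P\|_F^2\|Q\|_F^2$ for nonrandom $P$ and $Q$. Summing over panels and clusters gives

$$\mathbb E[\|E\|_F^2\mid\mathcal F]\le R^2,\qquad\sum_g\mathbb E[\|E_g\|_F^2\mid\mathcal F]\le R^2. \tag{7}$$

The next lemma shows that the instruments retain the signal. Put $\Theta_{j,a}:=U_j'\Pi_j[\cdot,a]Z_{j,a}$ and $\Theta_a:=\operatorname{diag}(\Theta_{1,a},\dots,\Theta_{J,a})$, so that $\bar M=A'H_l\Theta_2$.

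**Lemma 3** *Let Assumptions 2 and 3 hold. For each $\varepsilon$ there is $K=K(R,\varepsilon)$ such that, if $\theta\ge K$, the following hold together with probability at least $1-\varepsilon$.*

*(a) For $a=1,2$ and all $j$,*

$$\sigma_{r_j}(V_{j,a}'Z_{j,a})^2\ge\frac{\lambda_j^2}{K(\lambda_j^2+n_j)}\qquad\text{and}\qquad\sigma_R(\Theta_a)\ge\mu/K.$$

*If $m>n_j$, then also $\|(I-V_{j,a}V_{j,a}')Z_{j,a}\|\le K/\sqrt\theta$.*

*(b) For every $1\le s\le R$ with $t_{s,l}\ge K$, we have $\sigma_{R-s+1}(\bar X)^2\ge t_{s,l}/K$.*

*(c) For all $x$, we have $\sum_g\|\bar X_gx\|^2\le K(\eta\|\bar Xx\|^2+\kappa\|x\|^2)$.*

*Proof.* Below we bound the means of several nonnegative variables, whose number depends only on $R$. By Markov's inequality, with probability at least $1-\varepsilon$ each is at most $K$ times its bound. We work on this event and let $K$ change from line to line. The required lower bounds on $\theta$ and $t_{s,l}$ are chosen last.

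*(a)* Drop the index $j$. Both cases of Definition 2(i) start from a product $F_1F_2'$ with $F_i=\bar F_iO'+W_i$. Here $O$ has $r$ orthonormal columns and $\sigma_r(\bar F_i)\ge\lambda$. The $W_i$ are independent submatrices of the panel's error matrix or its transpose, with at most $q:=\min(m,n)$ rows. For $m>n$ the matrix $O$ spans $\operatorname{col}(U[B])$, and for $m\le n$ it equals $V_0$. We have

$$F_1F_2'=(F_1O)(F_2O)'+W_1(I-OO')W_2'. \tag{8}$$

Assumption 2(ii) gives $\mathbb E\|W_iO\|_F^2\le qr$. Conditioning on $W_1$ and using Assumption 2(iii) twice gives

$$\mathbb E\|W_1(I-OO')W_2'\|\le2\sqrt q\,(\sqrt m+\sqrt n)\le4\sqrt{mn}.$$

Since $q\le\sqrt{mn}\le\lambda^2/\theta$, we get $\|F_iO-\bar F_i\|\le K\lambda/\sqrt\theta$. The second term of (8) has norm at most $K\lambda^2/\theta$. For large $\theta$, the first term has rank $r$ and $r$th singular value at least $\lambda^2/4$.

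The matrix of leading left singular vectors of $F_1F_2'$ has a component orthogonal to $\operatorname{col}(F_1O)$. Its norm is at most the norm of the second term divided by $\sigma_r(F_1F_2')$, and hence at most $K/\theta$. So the sine of the largest angle between the leading left singular space and $\operatorname{col}(\bar F_1)$ is at most $K/\sqrt\theta$. The same holds on the right with $\operatorname{col}(\bar F_2)$. For $m>n$, this proves the claims about $Z_a$.

For $m\le n$, we have $\operatorname{col}(\bar F_1)=\operatorname{col}(\Pi[B,a])$, so $\sigma_r(\Pi[B,a]'Q)\ge\lambda/2$. Write $\tilde Z:=Y[B,a]'Q=\Pi[B,a]'Q+\tilde W$. The matrix $Q$ depends only on fold 0. Hence $\mathbb E\|V_a'\tilde W\|_F^2\le r^2$ and $\mathbb E\|\tilde W\|_F^2\le nr$. Since $\lambda^2\ge\theta$ is large, for all $x$,

$$\|V_a'\tilde Zx\|\ge\lambda\|x\|/4,\qquad\|(I-V_aV_a')\tilde Zx\|\le K\sqrt n\,\|x\|.$$

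This gives the bound on $V_a'Z_a$. In both cases $\sigma_r(\Theta_{j,a})\ge\lambda\,\sigma_r(V_a'Z_a)\ge\mu/K$.

*(b)* Write $\hat G_1=H_l\Theta_1+W$, and let $P_H$ be the projector on $\operatorname{col}(H_l)$. The errors $\Psi_j[S,1]$ are independent of the $Z_{j,1}$. Hence $\mathbb E\|W\|_F^2\le mR$ and $\mathbb E\|P_HW\|_F^2\le R^2$.

Put $\Delta:=\Delta_{s,l}$. Let $y$ be any unit vector in the span of the $R-s+1$ leading right singular vectors of $H_l$, so that $h:=\|H_ly\|\ge\sqrt\Delta$. The vector

$$w:=\hat G_1\Theta_1^{-1}y=H_ly+W\Theta_1^{-1}y$$

lies in $\operatorname{col}(A)$. By part (a), and because $\mu^2\Delta\ge t_{s,l}$ is large,

$$w'H_ly\ge h^2-Kh/\mu\ge h^2/2,\qquad\|w\|\le h+K\sqrt m/\mu.$$

The ratio of these two bounds increases with $h$. Therefore

$$\|A'H_ly\|\ge\frac{w'H_ly}{\|w\|}\ge\frac{\mu\Delta}{2(\mu\sqrt\Delta+K\sqrt m)}\ge\frac{\sqrt{t_{s,l}}}{K\mu}.$$

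So $\sigma_{R-s+1}(A'H_l)\ge\sqrt{t_{s,l}}/(K\mu)$. Multiplying by $\Theta_2$ and using (a) proves (b).

*(c)* For row clusters, $\bar X_gx=\sum_jA_j[g]'\Pi_j[g,2]Z_{j,2}x_j$. By Cauchy-Schwarz, its squared norm is at most $\kappa\|x\|^2\sum_j\|A_j[g]\|_F^2$. The sum over $g$ is at most $R\kappa\|x\|^2$.

For column clusters, put $v_j:=\Pi_j[S,2]'A_jx$, which lies in $\operatorname{col}(V_{j,2})$. Block $j$ of $\bar X_gx$ is $Z_{j,2}[g]'v_j[g]$, and block $j$ of $\bar Xx$ is $Z_{j,2}'v_j$. Since $\|v_j[g]\|^2\le\ell_j\|v_j\|^2$, part (a) gives

$$\sum_g\|Z_{j,2}[g]'v_j[g]\|^2\le r_j\ell_j\|v_j\|^2\le K\ell_j(1+n_j/\lambda_j^2)\|Z_{j,2}'v_j\|^2.$$

Summing over $j$ completes the proof. ∎

The next lemma shows that the instruments are spread over many clusters.

**Lemma 4** *Let $F=\bar F+W$ have a fixed number of columns, and let its rows form $d\to\infty$ groups of bounded size, indexed by $i$. Suppose that $\bar F$ is nonrandom and that the $W_i$ are independent with mean zero. Suppose also that $\mathbb E\,W_i'W_i\ge cI$ and $\mathbb E\|W_i\|^4\le K$ for constants $c,K>0$. Let $\bar O$ be nonrandom, with a bounded number of orthonormal columns whose span contains $\operatorname{col}(\bar F)$. Then $F$ has full column rank with probability approaching one, and an orthonormal basis $O$ of $\operatorname{col}(F)$ satisfies*

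$$\max_i\|O_i\|\le\min\Big\{\max_i\|\bar O_i\|,\ K'\max_i\|\bar F_i\|/\sqrt d\Big\}+o_p(1)$$

*for a constant $K'$.*

*Proof.* Chebyshev's inequality gives $W'W\ge(cd/2)I$ with probability approaching one. Also $\|\bar O'W\|=O_p(1)$ and $\max_i\|W_i\|=O_p(d^{1/4})$. So, with probability approaching one,

$$\|Fx\|\ge\|(I-\bar O\bar O')Wx\|\ge\sqrt d\,\|x\|/K'\quad\text{for all }x.$$

Now $\|O_i\|=\sup_x\|F_ix\|/\|Fx\|$. The two bounds follow from the identities $F_ix=\bar O_i\bar O'Fx+W_ix-\bar O_i\bar O'Wx$ and $F_ix=\bar F_ix+W_ix$. ∎

**Step 1: a conditional central limit theorem.** Under Assumption 4(a), the largest row norm of each $Z_{j,2}$ is $o_p(1)$. For $m\le n_j$, apply Lemma 4 to $Y_j[B,2]'Q_j$ with $\bar O=V_{j,2}$, conditionally on fold 0. For $m>n_j$, use the last bound of Lemma 3(a) and $\ell_j\to0$.

Under Assumption 4(b), the largest row norm of $A$ is $o_p(1)$. To see this, apply Lemma 4 to $\hat G_1$ conditionally on the $Z_{j,1}$. Each group consists of the $J$ rows that correspond to one row of the data. We then have $\|\bar F_i\|^2\le\kappa$ and $\mathbb E\,W_i'W_i\ge v_0(1-1/J)I$.

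The entries of $E_g$ are linear forms in the errors. So $\mathbb E[\|E_g\|_F^4\mid\mathcal F]$ is at most a constant times the fourth power of the norm of the corresponding rows of $Z_{j,2}$ or of $A$. The squares of these norms sum to $R$. Hence

$$\sum_g\mathbb E[\|E_g\|_F^4\mid\mathcal F]=o_p(1). \tag{9}$$

Given $\mathcal F$, the $E_g$ are independent and centered. Let $e_g$ be the image of $E_g$ under an $\mathcal F$-measurable linear map of norm $O_p(1)$, and let $\Xi$ be the conditional covariance of $\sum_ge_g$. By (7), (9) and Lyapunov's theorem, the bounded Lipschitz distance between the conditional law of $\sum_ge_g$ and $N(0,\Xi)$ is $o_p(1)$. By Chebyshev's inequality, $\sum_ge_ge_g'=\Xi+o_p(1)$.

**Step 2: part (i).** Let $N$ be an orthonormal basis of the space $\mathcal N$ in (5). Put $\Omega:=\sum_g\mathbb E[N'E_g'E_gN\mid\mathcal F]$. For column clusters,

$$\Omega\ge v_0\sum_jr_jN'A_j'A_jN\ge v_0I_k.$$

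For row clusters, $\Omega\ge v_0\min_j\|A_j\|_F^2\,I_k$. To bound $\|A_j\|_F$ below, take a unit vector $x\in\ker(H_l\Theta_1)$. Then $w:=\hat G_1x$ lies in $\operatorname{col}(A)$ and is pure noise. Given the $Z_{j,1}$, the entries of its $j$th block $w_j$ are independent, with variances at least $v_0/J^2$ and bounded fourth moments. By Chebyshev's inequality, $\|A_j\|_F\ge\|w_j\|/\|w\|$ is bounded away from zero with probability approaching one.

In both cases $\Omega^{-1}=O_p(1)$. Put $v_g:=E_gN\Omega^{-1/2}$. Step 1 gives $\sum_gv_g'v_g=I_k+o_p(1)$. The bound (6) does not use Assumption 1, and it yields

$$k\,\mathcal S_l(k)\le(1+o_p(1))\Big\|\sum_gv_g\Big\|_F^2.$$

By Step 1, the conditional law of $\sum_gv_g$ is asymptotically that of a centered Gaussian matrix $G$ with $\mathbb E\|G\|_F^2=k$. Every such $G$ is a limit in law of signed sums as in Lemma 2, so $\Pr(\|G\|_F^2>kx)\le2e^{-x/2}$. This bound is continuous in $x$, and (i) follows.

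**Step 3: the expansion for part (ii).** Put $t:=t_{k+1,l}$, which tends to infinity. By Lemma 3(b) and (5), with probability approaching one, $\bar X$ has rank $R-k$ and kernel $\mathcal N$. Moreover $\|\bar X^+\|=O_p(t^{-1/2})$. Let $P$ and $N$ be $\mathcal F$-measurable orthonormal bases of the left and right null spaces of $\bar X$.

Since $\sigma_{R-k+1}(X)\le\|E\|$, both $\|\bar X\hat N\|$ and $\|\hat P'\bar X\|$ are at most $2\|E\|=O_p(1)$. Rotating $\hat P$ and $\hat N$ does not change $\mathcal W_l(k)$. We may therefore assume that $\hat P-P$ and $\hat N-N$ are $O_p(t^{-1/2})$. Also

$$\hat P'\bar X\hat N=(\hat P'\bar X)\bar X^+(\bar X\hat N)=O_p(t^{-1/2}).$$

Using (5) and applying Lemma 3(c) to the columns of $\hat N-N$, we get

$$\sum_g\|\bar X_g\hat N\|_F^2=O_p(\eta+\kappa/t)=o_p(1).$$

Put $e_g:=vec(P'E_gN)$. Together with (7), these bounds give

$$\sum_gs_g=\sum_ge_g+o_p(1),\qquad\sum_g\|s_g-e_g\|^2=o_p(1).$$

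By Step 1, part (ii) follows once we show that the conditional covariance $\Xi$ of $\sum_ge_g$ satisfies $\Xi^{-1}=O_p(1)$.

**Step 4: nondegeneracy.** Let $P_M$ and $N_M$ be the left and right null bases of $\bar M$. They equal $P$ and $N$ in one order or the other. Let $N_{M,j}$ be the $j$th block of $N_M$. For any $k\times k$ matrix $F$, Assumption 4 gives

$$\operatorname{Var}\big(\langle F,P_M'(\hat M-\bar M)N_M\rangle\mid\mathcal F\big)\ge v_0\sum_j\|A_jP_MFN_{M,j}'\|_F^2. \tag{10}$$

If $J=2$, then $A_2=-A_1$ and $A_1'A_1=I_R/2$. The right side of (10) equals $v_0\|F\|_F^2/2$.

If $J\ge3$, note that $\ker\bar M$ consists of the vectors $x$ with blocks $x_j=\Theta_{j,2}^{-1}U_j'w$, where $w\in\bigcap_j\operatorname{col}(\Pi_j)$. By Lemma 3(a),

$$\|w\|/\|\Pi_j\|\le\|x_j\|\le O_p(1)\|w\|/\mu.$$

Since $\max_j\|\Pi_j\|=O(\mu)$, we get $\sigma_k(N_{M,j})^{-1}=O_p(1)$ for every $j$. As $\sum_jA_j'A_j=I_R$, the right side of (10) is at least $v_0\min_j\sigma_k(N_{M,j})^2\|F\|_F^2$. In both cases $\Xi^{-1}=O_p(1)$. ∎

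## Proof of Proposition 3

Lemma 3 and (7) use only Assumptions 2 and 3. With probability at least $1-\varepsilon$, the conclusions of Lemma 3 hold and $\|E\|_F^2+\sum_g\|E_g\|_F^2\le K$. Put $t:=t_{k,l}$ and $\omega:=\omega_{k,l}$. For large $t$, Lemma 3(b) and (c) give

$$\sigma_{R-k+1}(X)^2\ge t/K,\qquad x'Dx\le K\big(\eta\|Xx\|^2+(1+\kappa+\eta)\|x\|^2\big)\quad\text{for all }x. \tag{11}$$

Let $\mathcal X$ be the span of the $R-k+1$ leading right singular vectors of $X$. On $\mathcal X$, (11) and $t\ge1$ give $x'Dx\le K\omega\|Xx\|^2$. Since $\ker D\subset\ker X$, the space $D^{1/2}\mathcal X$ has dimension $R-k+1$. On this space the Rayleigh quotient of $(D^+)^{1/2}X'X(D^+)^{1/2}$ is at least $1/(K\omega)$. By the Courant-Fischer theorem, so is its $k$th smallest eigenvalue. Hence $\mathcal S_l(k)\ge1/(kK\omega)$.

For the second statistic, put $s:=\sum_gs_g$. Then $\|s\|^2=\|X\hat N\|_F^2\ge t/K$. By (11),

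$$\sum_g\|s_g\|^2\le Tr(\hat N'D\hat N)\le K\omega\|s\|^2.$$

The vector $s$ lies in the range of $\sum_gs_gs_g'$. Therefore $\mathcal W_l(k)\ge\|s\|^2/\sum_g\|s_g\|^2\ge1/(K\omega)$. ∎

## Proof of Proposition 4

**Part (i).** By Lemma 1, some split has $\Delta_{k,l}\ge K_1\Delta^*/L$. By (4), $t_{k,l}$ can be made arbitrarily large by the choice of $K_1$.

For single columns, each column of $\Pi_j$ has squared norm at most $b\lambda_j^2/n_j$, while $\sigma_{r_j}(\Pi_j[\cdot,2])\ge\lambda_j$. Hence $\ell_j\le b/n_j$. Since $\lambda_j^2\ge\theta\ge K_1$, we get $\eta\le b(1/n_0+1/K_1)$. For single rows, $\kappa\le b\max_j\lambda_j^2/m\le bb'$.

In both cases $\omega_{k,l}$ can be made arbitrarily small by the choice of $n_0$ and $K_1$. Proposition 3 then gives the claim.

**A null configuration.** Put $p:=\lfloor m/(RL)\rfloor\ge m/(2RL)$ and $h_j:=\lfloor n_j/(3r_j)\rfloor\ge n_j/(6r_j)$. Choose disjoint row sets $G_1,\dots,G_R$, each with $p$ rows in every block. In panel $j$, choose $r_j$ disjoint column sets, each with $h_j$ columns in every fold. Let

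$$\Pi_j=a_j\sum_{i=1}^{r_j}f_{j,i}v_{j,i}',\qquad a_j:=\frac{2\lambda_j}{\sqrt{ph_j}}.$$

Here $v_{j,i}$ has entries $\pm1$ on the $i$th column set and zeros elsewhere. For $i\le k$, $f_{j,i}$ is the indicator of $G_i$. Each remaining $f_{j,i}$ is the indicator of a row set used by no other factor. This uses $R-(J-1)k\le R-1$ row sets, and we leave $G_R$ unused.

This configuration has $k_0=k$. Because the supports are disjoint, it belongs to $\mathcal P$. It stays in $\mathcal P$ if the nonzero entries of the $f_{j,i}$ are changed to any values with modulus in $[1/2,3/2]$. Indeed, the nonzero singular values of each $\Pi_j[B_l,a]$ are then at least $a_j\sqrt{ph_j}/2=\lambda_j$. The squared entries are at most $9a_j^2/4\le108R^2L\lambda_j^2/(mn_j)$.

We modify only the first factor of one panel $j$. Drop the index $j$ and put $d:=3h$. From now on, $K$ depends only on $R$. We use three standard facts.

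- The product of the likelihood ratios of $N(\nu_1,I)$ and $N(\nu_2,I)$ against $N(0,I)$ has mean $e^{\langle\nu_1,\nu_2\rangle}$ under $N(0,I)$.
- A centered sum $\Sigma$ of $d$ independent variables with values $\pm1$ satisfies $\mathbb Ee^{u\Sigma}\le e^{du^2/2}$. It also satisfies $\mathbb Ee^{u\Sigma^2}\le(1-2du)^{-1/2}$ for $0\le2du<1$.
- If a likelihood ratio has second moment at most $1+\varepsilon^2$, the total variation distance is at most $\varepsilon$.

**Part (iii).** Let $j$ attain the minimum in $\theta$. Multiplying the first term of $\Pi_j$ by any positive number leaves the configuration in $H_0(k)$. By continuity, the test rejects with probability at most $\alpha$ when this term is removed.

As the alternative, replace the term by $afv'$. Here $f$ has independent uniform signs on $G_R$, and $v$ has independent uniform signs on the first column set. Every such point lies in $\mathcal P$. The nonzero eigenvalues of the average projector are $1$ ($k-1$ times), $1-1/J$, and otherwise $1/J$. Hence $\Delta_k=1/J$.

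Let $\tilde f,\tilde v$ be independent copies of $f,v$. Against the configuration with the term removed, the likelihood ratio of the mixture has second moment

$$\mathbb E\exp\big(a^2\langle f,\tilde f\rangle\langle v,\tilde v\rangle\big)\le\mathbb E\exp\big(a^4Lp\langle v,\tilde v\rangle^2/2\big)\le(1-a^4Lpd)^{-1/2}.$$

We have $a^4Lpd\le K\theta^2$. So the second moment is at most $1+\varepsilon^2$ when $\theta<c_1$ and $c_1$ is small. The average power over the mixture is then at most $\alpha+\varepsilon$. This proves (iii) and fixes $c_1$.

**Part (ii).** Let $j$ attain the minimum in $\mu$, and put $\delta^2:=c\Delta^*$. Since $\theta\ge c_1$, we have $\Delta^*\le c_1^{-1}+c_1^{-2}$. So $\delta\le1/2$ for small $c$.

Under both hypotheses, let $v=v_{j,1}$ have independent uniform signs. Choose $q:=\lfloor Lp/2\rfloor$ disjoint pairs of rows in $G_1$. Let $e$ equal $\pm(1,-1)$ on each pair, with independent uniform signs, and zero elsewhere. Under the alternative, replace $f_{j,1}=\mathbf 1_{G_1}$ by $\mathbf 1_{G_1}+\delta e$. All the resulting points lie in $\mathcal P$.

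We first bound the separation. Let $\phi$ be the angle between these two vectors. Then $\tan^2\phi=2q\delta^2/(Lp)\in[2\delta^2/3,\delta^2]$, so $\sin^2\phi\ge\delta^2/2$. On $G_1$, the average projector has two nonzero eigenvalues $\rho\ge1/2$ and $1-\rho$, with product $(J-1)J^{-2}\sin^2\phi$. Its other nonzero eigenvalues are $1$ ($k-1$ times) and $1/J$. Hence

$$\Delta_k=1-\rho\ge\rho(1-\rho)\ge\frac{\delta^2}{4J}.$$

Next we compare the two mixtures. Only the submatrix on $G_1$ and the first column set matters. Its component along $\mathbf 1_{G_1}/\sqrt{Lp}$ is $y=\beta v+z$, where $z$ is standard normal and $\beta^2=a^2Lp\le K\lambda^2/n$. This component has the same law under both hypotheses. The orthogonal component is independent Gaussian noise under the null, and is shifted by $a\delta ev'$ under the alternative.

The likelihood ratio is therefore the conditional mean, given $y$, of the Gaussian likelihood ratio for this shift. Its second moment is

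$$\mathbb E\exp\big(a^2\delta^2\langle e,\tilde e\rangle\langle v,\tilde v\rangle\big),$$

where $e,\tilde e$ are independent copies and $v,\tilde v$ are independent draws from the law of $v$ given $y$. Averaging over $e$ and $\tilde e$ bounds this by $\mathbb E\exp(\tau\bar v^2)$, where

$$\bar v:=\langle v,\tilde v\rangle/d,\qquad\tau:=2qa^4\delta^4d^2\le K\lambda^4\delta^4/m.$$

Unconditionally, the products $v_i\tilde v_i$ are i.i.d. with values $\pm1$ and mean

$$\nu=\mathbb E\tanh^2(\beta y_i)\le\min\{1,\beta^2(1+\beta^2)\}\le K\lambda^2/(\lambda^2+n).$$

Since $\bar v^2\le2\nu^2+2(\bar v-\nu)^2$, the second moment is at most $e^{2\tau\nu^2}(1-4\tau/d)^{-1/2}$ whenever $4\tau<d$. Finally,

$$\tau\nu^2\le\frac{K\delta^4\mu^4}m=Kc^2,\qquad\frac\tau d\le Kc^2\,\frac{(\lambda^2+n)^2}{n\lambda^4}\le Kc^2(1+c_1^{-2}).$$

For small $c$, the second moment is at most $1+\varepsilon^2$. The average power over the alternative mixture is then at most $\alpha+\varepsilon$. This proves (ii) with $c_2=c/(4R)$. ∎
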